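\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\operatorname{\bf P}}
\newcommand{\EE}{\operatorname{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact optimal play far from the target\\ in competitive dice games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study competitive dice games whose scores satisfy an aperiodicity condition, among them Ten Thousand and Pig. Suppose that two players need $a$ and $b$ points. At each fixed state of a turn, every optimal action is also optimal in a one-turn solitaire game with exponential utility, provided that $a+b$ is large and $a/b$ is close to a given ratio outside a finite set. The risk parameter of the solitaire game is an explicit function of that ratio. In particular, in the far part of a cone around $a=b$, optimal play maximizes the expected turn score. For any number of players, if the solitaire optimum is unique, every subgame perfect equilibrium prescribes it to a player who needs a large number $N$ of points, as long as her best opponent needs $N+O(\sqrt N)$ and the others need $O(N)$.
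\end{abstract}

\section{Introduction}

The chance of winning an unfinished race for points is one of the oldest subjects of probability. Dice games such as Ten Thousand and Pig add a decision to the race. In her turn a player rolls repeatedly and builds up a provisional score. She may bank it after any successful roll, and she loses it after an unsuccessful one. Whoever first banks a prescribed total wins.

The solitaire problem, which is to maximize the expected score of one turn, was solved by Roters \cite{Roters} for Pig and by Crocce and Mordecki \cite{CM} for Ten Thousand. The latter authors proposed their algorithm as a step towards the multi-player game, and asked whether an algorithm of the same kind applies to the competitive game.

Haigh and Roters \cite{HR} minimized the expected number of turns needed to reach a target in Pig, and Louchard \cite{Louchard} studied strategies and winning probabilities for one and two players. For a given target, the two-player game was solved by iteration in \cite{NP,CM09} for Pig and in \cite{BN} for Farkle. An exact polynomial algorithm for generalized Pig games is given in \cite{CM18}. These methods produce a table of actions whose size grows with the target. It was observed numerically in \cite{CM09} that the table for Pig follows the solitaire rule at the start of the game. We know of no proof of this for large targets, and of no description of the table when one player is well ahead.

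In this paper we show that, far from the target, the competitive game reduces to solitaire games. We assume an aperiodicity condition that Ten Thousand and Pig satisfy. For two players who need $a$ and $b$ points we define a risk parameter $\theta(a/b)$, positive for the player who is behind and negative for the one who is ahead. Apart from finitely many ratios, at each fixed state of the turn the optimal actions are eventually optimal for the one-turn problem with reward $(e^{\theta S}-1)/\theta$, where $S$ is the turn score (Theorem \ref{main}). The same theorem gives a Gaussian formula for the winning probability that remains valid for large deviations. For any number of players we prove that a player in close contention, far from the target, must use the solitaire strategy in every subgame perfect equilibrium (Theorem \ref{multi}). This second result needs the solitaire optimum to be unique, which for Ten Thousand follows from the values tabulated in \cite{CM}.

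These are statements about exactly optimal actions, and they do not follow from the asymptotics of the value. In solvency games \cite{BKSV}, where actions are also ranked by exponential rates, the optimal strategy can fail to be ultimately periodic when rates tie \cite{GLMOW}. What is needed here is control of the differences between the values of neighbouring positions. We first locate the value up to a logarithmic shift of the position. For this we use a rate function of the type of Hopf's formula \cite{Hopf} and its signed square root, a device from saddlepoint approximations \cite{LR}. We then pass to differences by the doubling of variables of Ishii and Lions \cite{IL}; related arguments for dynamic programming equations are due to Luiro and Parviainen \cite{LP}. Our equation is degenerate, since a strategy may bank only on a sparse set of scores. The point that makes the method work is that the strategies at the extremal pair of positions are forced to be nearly optimal for a solitaire game, and such strategies are not degenerate.

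Section \ref{rules} describes the games and Section \ref{model} their model. Section \ref{sec:main} contains the theorem for two players and Section \ref{sec:multi} the theorem for several. Section \ref{examples} treats Ten Thousand and Pig, and Section \ref{final} concludes. Two lemmas on the solitaire games are proved in the appendix.

\section{The competitive game}\label{rules}

\subsection{Description of one turn}
There is a finite set of \emph{hands}, and a turn begins with turn score $\tau=0$ and a compulsory roll of a fixed hand $h_0$. A roll of a hand produces, with probabilities that depend only on the hand, either a \emph{bust} or one of finitely many scoring outcomes. For every hand a bust has probability at least $p>0$, and it ends the turn with score $S=0$. A scoring outcome offers a finite non-empty set of \emph{options} $(s,h')$, where $s\ge1$ is an integer and $h'$ is a hand. The player picks an option and adds $s$ to $\tau$. She then either stops, with $S=\tau$, or rolls $h'$.

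A \emph{state} of the turn consists of the turn score and the outcome just obtained. An \emph{action} consists of an option and the decision to stop or roll. Throughout the paper we assume:
\begin{itemize}
\item[(A)] There is a permutation $h\mapsto h^+$ of the hands, consisting of a single cycle, such that every hand $h$ has two outcomes of positive probability whose only options are $(s,h^+)$ and $(s+1,h^+)$ respectively, for some $s=s(h)$.
\end{itemize}
We call these the \emph{lower} and the \emph{upper} outcome. In Ten Thousand, with the rules of \cite{CM} and scores in units of 50 points, a hand is a number of dice. The two outcomes are a lone five and a lone one, and the cycle is $5\to4\to3\to2\to1\to5$. In Pig there is one hand, the face 1 is a bust, and the other faces score their value. The faces 2 and 3 give (A).

\subsection{Description of the game}
There are $d\ge2$ players, who take turns in cyclic order. The \emph{distance} of a player is the number of points she still needs, and it decreases by $S$ at the end of each of her turns. The first player to reach a distance $\le0$ wins, and each player maximizes her probability of winning. As in \cite{CM09}, a player whose turn score suffices to win must stop. By (A) the game then ends in finite expected time, whatever the strategies.

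\section{Mathematical model}\label{model}

Let $\M$ be the set of laws of $S$ under pure strategies for one turn, with no target; these strategies may depend on the history of the turn. They form a compact set in the product topology, and the number of rolls has a uniform geometric tail. Hence $\M$ is compact in total variation. Every $\nu\in\M$ has $\nu(0)\ge p$.

The letters $c,C$ denote positive constants that may change from line to line. We write $|\cdot|$ for the $\ell^1$ norm, and $\Phi,\varphi$ for the standard normal distribution function and density.

\subsection{Dynamic Programming Equation}
Let $d=2$ and $Q=\{(a,b)\in\Z^2:a,b\ge1\}$. From each position the game is a finite transient zero-sum game of perfect information. It therefore has a value and pure stationary optimal strategies, given by its Dynamic Programming Equation (DPE); see \cite[Chapter 4]{FV}. Let $V(a,b)$ be the winning probability of a player at distance $a$, against one at distance $b$, when she is about to begin a turn. Let $W(a,b)$ be her winning probability when the opponent is about to begin. Put $V=W=1$ if $a\le0$, and $V=W=0$ if $b\le0<a$. Then $W(a,b)=1-V(b,a)$ whenever $\max(a,b)\ge1$. With
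\[
Af(a,b)=\max_{\nu\in\M}\sum_s\nu(s)f(a-s,b),\qquad
Bf(a,b)=\min_{\nu\in\M}\sum_s\nu(s)f(a,b-s),
\]
the DPE is
\begin{equation}\label{dpe}
W=BV\ \text{ for }b\ge1,\qquad V=AW=ABV\ \text{ on }Q.
\end{equation}
The obligation to stop at the target does not alter these extrema, so on $Q$ they are attained by laws with $\nu(0)<1$. An action is \emph{optimal at $(a,b)$} if it is optimal for the one-turn problem with reward $W(a-S,b)$.

A player can imitate the play of a more distant one. Hence $V$ and $W$ are non-increasing in $a$ and non-decreasing in $b$, and $W\le V$. By (A) one can win in a single turn, so $V(a,b)\ge e^{-Pa}$ on $Q$ for some constant $P$.

\subsection{Solitaire games with a risk parameter}
Put $U_\theta(s)=(e^{\theta s}-1)/\theta$ and $U_0(s)=s$. For $\alpha,\beta\ge0$ let
\[
M(\alpha)=\sup_{\nu\in\M}\EE_\nu e^{\alpha S},\qquad
m(\beta)=\min_{\nu\in\M}\EE_\nu e^{-\beta S},\qquad
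\mu=\max_{\nu\in\M}\EE_\nu S .
\]
The number $\theta_c=\sup\{\alpha:M(\alpha)<\infty\}$ is positive because of the geometric tail, and finite by (A). For $\theta<\theta_c$, a law or an action is \emph{$\theta$-optimal} if it is optimal for the problem of maximizing $\EE U_\theta(S)$. For $\theta=0$ this is the problem of \cite{Roters,CM}.

\begin{lemma}\label{sol}
{\rm(a)} There are $\theta_0>0$ and $\tau_0$ such that, for $\theta\le\theta_0$, no $\theta$-optimal action rolls with a turn score $\ge\tau_0$. Hence only finitely many laws are $\theta$-optimal for some $\theta\le\theta_0$, and they have bounded support.

{\rm(b)} For every compact $\Theta\subset(-\infty,\theta_c)$ there are $\eps_0>0$ and $L$ with the following property. If $\theta\in\Theta$ and $\EE_\nu U_\theta(S)$ is within $\eps_0$ of its maximum over $\M$, then $\nu$ gives mass at least $\eps_0$ to each of two consecutive integers in $[0,L]$.

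{\rm(c)} If $M(\theta_c)<\infty$, the least positive score charged by any $\theta$-optimal law tends to infinity as $\theta\uparrow\theta_c$.
\end{lemma}

\subsection{The risk parameter of a position}
With $\inf\emptyset=\infty$, define for $\alpha\ge0$ and $\rho\ge1$
\begin{equation}\label{gI}
g(\alpha)=\inf\{\beta\ge0:M(\alpha)m(\beta)\le1\},\qquad
I(\rho)=\sup_{\alpha\ge0}\{\alpha\rho-g(\alpha)\}.
\end{equation}
The function $g$ need not be convex, because $m$ is a minimum.

\begin{lemma}\label{rate}
{\rm(a)} The set $\{\alpha\in[0,\theta_c):g(\alpha)<\infty\}$ is an interval $[0,\bar\alpha)$. On it $g$ is increasing and locally Lipschitz, $M(\alpha)m(g(\alpha))=1$, and $g(\alpha)>\alpha$ for $\alpha>0$. The supremum in \eqref{gI} is attained, and for bounded $\rho$ all maximizers lie in a compact subset of $[0,\bar\alpha)$.

{\rm(b)} The maximizer $\alpha(\rho)$ is unique outside a finite set $\mathcal E\subset(1,\infty)$. There it is non-decreasing and locally Lipschitz, and $I'(\rho)=\alpha(\rho)$, $\rho I'(\rho)-I(\rho)=g(\alpha(\rho))$.

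{\rm(c)} The functions $g$ and $I$ agree with analytic functions on intervals $[0,\delta]$ and $[1,1+\delta]$, where
\[
g(\alpha)=\alpha+\frac\kappa2\alpha^2+\cdots,\qquad
I(\rho)=\frac{(\rho-1)^2}{2\kappa}+\cdots,\qquad
\kappa=\frac{\sigma_+^2+\sigma_-^2}{\mu}>0 .
\]
Here $\sigma_+^2$ and $\sigma_-^2$ are the largest and the smallest variance of a $0$-optimal law.
\end{lemma}

\begin{definition}
A ratio $\rho>0$ is \emph{exceptional} if $\rho$ or $1/\rho$ belongs to $\mathcal E$. The \emph{risk parameter} of any other ratio is
\[
\theta(\rho)=\alpha(\rho)\quad(\rho\ge1),\qquad \theta(\rho)=-g(\alpha(1/\rho))\quad(\rho\le1).
\]
We also put $r(a,b)=-\sqrt{2bI(a/b)}$ for $a\ge b>0$, and $r(a,b)=-r(b,a)$ for $0<a<b$.
\end{definition}

The function $r$ is homogeneous of degree $1/2$. Away from the exceptional ratios its gradient is locally Lipschitz. This includes the diagonal, where by Lemma \ref{rate}(c) both one-sided gradients equal $(-1,1)/\sqrt{\kappa b}$.

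\section{Main result}\label{sec:main}

The theorem for two players is the following. Its proof comes after three lemmas.

\begin{thm}\label{main}
Assume {\rm(A)}. Let $J\subset(0,\infty)$ be a compact set without exceptional ratios, and write $N=a+b$.

{\rm(a)} As $N\to\infty$, uniformly for $a/b\in J$,
\begin{equation}\label{gauss}
V(a,b)=\Phi\Big(r(a,b)+O\big(N^{-1/2}\log N\big)\Big).
\end{equation}

{\rm(b)} There are $C$ and $\theta_1<\theta_c$ such that, for $a/b\in J$ and large $N$, there are numbers $c_1>0$ and $c_2$, depending on $(a,b)$, with
\[
\big|c_1W(a-s,b)+c_2-U_{\theta(a/b)}(s)\big|\le CN^{-1/20}e^{\theta_1s}\qquad(s=0,1,\dots).
\]

{\rm(c)} Fix a non-exceptional ratio $\rho$ and a state of the turn. If $a/b$ is close enough to $\rho$ and $N$ is large enough, every action at that state which is optimal at $(a,b)$ is $\theta(\rho)$-optimal.

{\rm(d)} There are $\delta_0>0$ and $N_0$ such that, if $|a/b-1|\le\delta_0$ and $N\ge N_0$, optimal play at $(a,b)$ uses only $0$-optimal actions during the whole turn. It therefore maximizes the expected turn score.
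\end{thm}

\begin{remark}
Suppose that the solitaire game with parameter $\theta(\rho)$ has a finite critical threshold, as in Lemma \ref{sol}(a). Then it is solved by the finite backward recursion of \cite{CM}, with the reward $\tau$ replaced by $U_{\theta(\rho)}(\tau)$, and (c) covers the whole turn. At an exceptional ratio $\theta$ jumps, so by (b) no single risk parameter describes the positions near it.
\end{remark}

For $\alpha\in[0,\bar\alpha)$ the function $e_\alpha(a,b)=e^{-\alpha a+g(\alpha)b}$ satisfies $ABe_\alpha=e_\alpha$. We begin with two comparisons.

\begin{lemma}\label{comp}
{\rm(a)} For $\alpha\in[0,\bar\alpha)$ we have $V\le p^{-1}e_\alpha$ on $\{b\ge1\}$.

{\rm(b)} Let $f\colon\Z^2\to[0,1]$ vanish for $b\le0$, and suppose that at each point of $Q$ either $f\le V$ or $f\le ABf$. Then $f\le V$.
\end{lemma}

\begin{proof}
(a) Let $f=p^{-1}e_\alpha$. For $a\le0<b$ we have $f\ge Bf\ge e_\alpha\ge1$. Suppose that $V(z)-f(z)=D>0$ at some $z\in Q$, and take $|z|$ minimal. Then $W\le Bf$ at $z-(s,0)$ for $s\ge1$, and $W(z)\le Bf(z)+D$. If $\nu$ attains $AW(z)$ and $\nu(0)<1$, we get $V(z)\le f(z)+\nu(0)D$, a contradiction.

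(b) The inequality holds outside $Q$. Suppose that $f(z)-V(z)=D>0$ with $z\in Q$ and $|z|$ minimal. If $\nu$ attains $BV(z)$ and $\nu(0)<1$, then $Bf(z)\le W(z)+\nu(0)D$, while $Bf\le W$ at $z-(s,0)$ for $s\ge1$. So $f(z)\le ABf(z)\le V(z)+\nu(0)D$, a contradiction.
\end{proof}

\begin{lemma}\label{barrier}
The estimate \eqref{gauss} holds for $V$ and for $W$.
\end{lemma}

\begin{proof}
We may assume that $J$ is invariant under $\rho\mapsto1/\rho$. Fix $\delta$ as in Lemma \ref{rate}(c), so small that $[1,1+\delta]$ avoids $\mathcal E$, and put $\alpha_\delta=\alpha(1+\delta)$.

\emph{Step 1: a smooth profile.} We construct a function $\tilde I\ge I$ on $[1,\infty)$, with locally Lipschitz derivative, that equals $I$ on $[1,1+\delta]$ and on $J\cap[1,\infty)$, and such that for some $\rho_1>1$
\[
\tilde I'>0\ \text{ and }\ \rho\tilde I'-\tilde I>0\ \text{ on }(1,\infty),\qquad \tilde I(\rho)\ge P\rho\ \text{ for }\rho\ge\rho_1 .
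\]
Near each point of $\mathcal E$ replace $I$ by $I+\chi\,(I_\eps-I)$. Here $\chi$ is a fixed cutoff equal to 1 near the point, and $I_\eps$ is a symmetric mollification of $I$ at scale $\eps$. By convexity $0\le I_\eps-I\le C\eps$, and the new derivative is at least $I'(\rho-\eps)-C\eps$. By Lemma \ref{rate}(b), the two strict inequalities persist for small $\eps$. Finally add $((\rho-\rho_0)^+)^2$, with $\rho_0$ large.

On the half-plane $b>0$ define
\[
\tilde r(a,b)=
\begin{cases}
-\sqrt{2b\tilde I(a/b)},&a\ge b,\\[2pt]
\sqrt{2\max_{0\le\alpha\le\alpha_\delta}\{\alpha b-g(\alpha)a\}},&a<b.
\end{cases}
\]
The maximum equals $aI(b/a)$ when $a<b\le(1+\delta)a$, and it is attained at $\alpha_\delta$ for smaller $a$. So $\tilde r$ is homogeneous of degree $1/2$, its gradient is locally Lipschitz, and $\partial_a\tilde r<0$. Put $F=\Phi(\tilde r)$ for $b>0$, and $F=0$ for $b\le0$.

\emph{Step 2: expansion.} Let $z=(a,b)$, with $a$ real, $0<a\le\rho_1b$ and $b$ large, and write $x=\tilde r(z)$. Then $|x|\le C\sqrt b$ and $c/\sqrt b\le-\partial_a\tilde r(z)\le|\nabla\tilde r(z)|\le C/\sqrt b$. Within distance $b/2$ of $z$, the gradient has Lipschitz constant $Cb^{-3/2}$.

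Let $\xi=(s,s')$ have non-negative coordinates, with $\xi=0$ or $|\xi|\ge1$. If $\rho=a/b\ge1$, then
\[
x\nabla\tilde r(z)=(\tilde\alpha,-\tilde\beta),\qquad \tilde\alpha=\tilde I'(\rho),\quad\tilde\beta=\rho\tilde I'(\rho)-\tilde I(\rho),
\]
and we put $w(\xi)=e^{\tilde\alpha s}$. If $a<b$, then $x\nabla\tilde r(z)=(-g(\alpha),\alpha)$ for some $\alpha\le\alpha_\delta$, and we put $w(\xi)=e^{\alpha_\delta s'}$. Define
\[
G(\xi)=\int_0^{-\nabla\tilde r(z)\cdot\xi}e^{-xy}\,dy ,
\]
which equals $(1-e^{x\nabla\tilde r(z)\cdot\xi})/x$ when $x\neq0$. We claim that
\begin{equation}\label{expand}
F(z-\xi)\ge F(z)+\varphi(x)\big[G(\xi)-Cb^{-3/2}|\xi|^7w(\xi)\big].
\end{equation}

For $|\xi|\le b^{1/4}$ use $\Phi(x+t)-\Phi(x)=\varphi(x)\int_0^te^{-xy-y^2/2}dy$, with
\[
t=\tilde r(z-\xi)-x=-\nabla\tilde r(z)\cdot\xi+O(|\xi|^2b^{-3/2}).
\]
On the ranges of integration $e^{-xy}\le Cw(\xi)$. Changing the upper limit and dropping the factor $e^{-y^2/2}$ therefore cost at most $C|\xi|^3b^{-3/2}w(\xi)$.

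For $|\xi|>b^{1/4}$ we have $b^{-3/2}|\xi|^7\ge|\xi|$ and $|G(\xi)|\le C|\xi|w(\xi)$. It is thus enough to show that $F(z-\xi)-F(z)\ge-e^{-x^2/2}w(\xi)$. If $a\ge b$, this follows from $F(z)\le e^{-x^2/2}$. If $a<b$, it follows from
\[
1-F(z-\xi)\le1-F(a,b-s')\le\min_{0\le\alpha\le\alpha_\delta}e^{-\alpha(b-s')+g(\alpha)a}\le e^{-x^2/2+\alpha_\delta s'} .
\]

\emph{Step 3: choice of a law.} We choose $\nu\in\M$, depending on $z$, with the following property. If $S$ has law $\nu$ and, given $S$, the variable $S'$ has any law in $\M$, then $\xi=(S,S')$ satisfies
\begin{equation}\label{choice}
\EE G(\xi)\ge0,\qquad \EE\,|\xi|^7w(\xi)\le C,\qquad\PP(1\le S\le C,\ S'=0)\ge c .
\end{equation}
If $a<b$ take a $(-g(\alpha))$-optimal law, and use $m(g(\alpha))M(\alpha)=1$. If $a=b$ take a $0$-optimal law; here $G(\xi)$ is a positive multiple of $S-S'$.

If $a>b$, the first inequality in \eqref{choice} holds when $m(\tilde\beta)\EE_\nu e^{\tilde\alpha S}\ge1$. Note that $\tilde\beta\le\rho\tilde\alpha-I(\rho)\le g(\tilde\alpha)$. Let $\alpha_1<\bar\alpha$ exceed all maximizers in \eqref{gI} for $\rho\le\rho_1$. When $\tilde\alpha<\alpha_1$, take an $\tilde\alpha$-optimal law. When $\tilde\alpha\ge\alpha_1$ we have $\tilde\beta<g(\tilde\alpha)$, so $M(\tilde\alpha)m(\tilde\beta)>1$. Stopping at a high level gives a law of bounded support with $m(\tilde\beta)\EE_\nu e^{\tilde\alpha S}>1$. By compactness, finitely many such laws serve for all these $\rho$.

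For these finitely many laws the other two bounds in \eqref{choice} are clear. In the remaining cases they follow from $\alpha_1,\alpha_\delta<\theta_c$ and Lemma \ref{sol}(b).

\emph{Step 4: a logarithmic shift.} For a large constant $K$ let
\[
k(a)=K+K\log(1+a^+),\qquad f(a,b)=F(a+k(a),b).
\]
Fix $(a,b)\in Q$ and put $z=(a+k(a),b)$. If $a+k(a)\ge\rho_1b$, then $f(a,b)\le e^{-Pa}\le V(a,b)$. Otherwise $b\ge K/\rho_1$, and Steps 2 and 3 apply at $z$.

Put $\eta=\min\{1,K/(1+a)\}$, so that $\eta b\ge K/(1+\rho_1)$. For $s\ge1$ we have $k(a)-k(a-s)\ge\eta$. Hence $f(a-s,b-s')\ge F(z-\hat\xi)$, where $\hat\xi=(s+\eta\one_{\{s\ge1\}},s')$. The difference $G(\hat\xi)-G(\xi)$ is non-negative, and it is at least $c\eta/\sqrt b$ on the event in \eqref{choice}. Applying \eqref{expand} to $\hat\xi$ we obtain
\[
ABf(a,b)-f(a,b)\ge\varphi(x)\,b^{-3/2}(c\eta b-C),
\]
with $c,C$ independent of $K$. For large $K$ this is non-negative, and Lemma \ref{comp}(b) gives $f\le V$.

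\emph{Step 5: conclusion.} Let $J_0=[(1+\delta)^{-1},1+\delta]$. For $a/b\in J_0\cup(J\cap[1,\infty))$ we have $\tilde r=r$, so $V\ge\Phi(r-CN^{-1/2}\log N)$. On the same set $W\le\Phi(r+CN^{-1/2}\log N)$. On $J_0$ this follows from $W(a,b)=1-V(b,a)$. On the rest, $|r|$ is of order $\sqrt N$, and it follows from $W\le V\le p^{-1}e^{-r^2/2}$, given by Lemma \ref{comp}(a).

The laws in $\M$ have a uniform exponential tail. So $W(a,b')\ge(1-1/N)V(a,b'-l)$ for all $b'\ge1$, with $l=\lceil C\log N\rceil$. For $y\le1$, multiplying $\Phi(y)$ by $1+O(1/N)$ changes its argument by $O(1/N)$. Take $b'=b$ and $b'=b+l$, and use the preceding bounds for a slightly larger $J$. This gives the lower bound for $W$ and the upper bound for $V$ when $a\ge b$. The case $a<b$ follows by symmetry.
\end{proof}

The next lemma says that an approximate solution of the DPE which stays near $e_\lambda$ on a large box has nearly the same ratios as $e_\lambda$ at the centre. It is uniform as $\lambda\downarrow0$, which is needed near the diagonal.

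\begin{lemma}\label{reg}
Given $\alpha_1\in(0,\bar\alpha)$, there are $\eps_1>0$ and $C_1$ with the following property. Let $0<\lambda\le\alpha_1$, $0<\eps\le\eps_1$, $D\ge1$ and $R\ge C_1(D/\eps)^4$. Let $\psi\colon\Z^2\to[-D,D]$, and suppose that $f=e_\lambda e^{\lambda\psi}$ satisfies
\begin{equation}\label{approx}
|ABf(z)-f(z)|\le\frac\lambda R\,f(z)\qquad\text{for }|z|\le R .
\end{equation}
Then $|\psi(z)-\psi(0)|\le3\eps|z|$ for all $z$.
\end{lemma}

\begin{proof}
Put $\beta=g(\lambda)$ and $\gamma=4D/R$; for large $C_1$ we have $1/R\le\gamma\le\eps$. The constants $c,C$ below depend only on the game and on $\alpha_1$. For $v,x,y\in\Z^2$ let
\[
\omega(v)=\eps\sum_{i=1,2}\Big(|v_i|+\frac{|v_i|}{1+|v_i|}\Big),\qquad
\Psi(x,y)=\psi(x)-\psi(y)-\omega(x-y)-\gamma|x| .
\]
The function $\omega$ is $2\eps$-Lipschitz, so it suffices to prove that $\Psi\le0$. If not, $\Psi$ has a positive maximum at a pair $(x,y)$. Then $|x|\le R/2$, and $v=x-y$ satisfies $0<|v|\le2D/\eps\le R/2$.

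Put $X(\xi)=\psi(x-\xi)-\psi(x)$ and $Y(\xi)=\psi(y-\xi)-\psi(y)$. Maximality gives
\begin{equation}\label{max}
X(\xi)-Y(\xi')\le\omega(v-\xi+\xi')-\omega(v)+\gamma|\xi|\qquad\text{for all }\xi,\xi' .
\end{equation}
In particular
\[
X(\xi)\le3\eps|\xi|,\qquad Y(\xi)\ge-2\eps|\xi|,\qquad Z(\xi):=Y(\xi)-X(\xi)+\gamma|\xi|\ge0 .
\]
Let $\nu$ attain the maximum in $ABf(x)$, and let $\nu'_s$ attain the minimum in $Bf(y-(s,0))$. Give $\xi=(S,S')$ the law $\nu(s)\nu'_s(s')$. By \eqref{approx},
\begin{equation}\label{two}
\EE e^{\lambda S-\beta S'+\lambda X(\xi)}\ge1-\lambda/R,\qquad
\EE e^{\lambda S-\beta S'+\lambda Y(\xi)}\le1+\lambda/R .
\end{equation}
We take $(1+3\eps_1)\alpha_1<\theta_c$, so that the moments used below are uniformly bounded.

\emph{The laws $\nu$ and $\nu'_0$ are nearly optimal for solitaire games.} In $ABf(x)$ replace the minimizing laws by a $(-\beta)$-optimal law. The upper bound on $X$ gives
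\[
1-\lambda/R\le m(\beta)\EE_\nu e^{\lambda S}+C\eps\lambda .
\]
Since $M(\lambda)m(\beta)=1$, the value $\EE_\nu U_\lambda(S)$ is within $C\eps$ of its maximum. In $ABf(y)$ replace the maximizing law by a $\lambda$-optimal law $\pi$. The lower bound on $Y$ gives
\[
1+\frac\lambda R\ge\sum_s\pi(s)e^{\lambda s}\EE_{\nu'_s}e^{-\beta S'}-C\eps\lambda
\ge1+p\big(\EE_{\nu'_0}e^{-\beta S'}-m(\beta)\big)-C\eps\lambda .
\]
Since $\lambda\le\beta$, the value $\EE_{\nu_0'}U_{-\beta}(S')$ is also within $C\eps$ of its maximum.

For small $\eps_1$, Lemma \ref{sol}(b) applies to both laws. Choose a coordinate vector $e$ with $v\cdot e\ne0$. Since $\nu(0)\ge p$ and $\nu'_s(0)\ge p$, there are points $\xi_0$ and $\xi_1=\xi_0+e$, of norm at most $L$, each of which has probability at least $p\eps_0$.

\emph{The function $Z$ is small at these points.} By \eqref{two},
\[
\EE\Big[e^{\lambda S-\beta S'+\lambda Y(\xi)}\big(1-e^{-\lambda Z(\xi)}\big)\Big]
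\le\frac{2\lambda}R+\lambda\gamma\,\EE\Big[|\xi|e^{\lambda S-\beta S'+\lambda X(\xi)}\Big]\le C\lambda\gamma .
\]
The integrand on the left is non-negative, and its first factor is at least $c$ at $\xi_0$ and $\xi_1$. As $\gamma\le\eps_1$ is small, it follows that $Z(\xi_0)+Z(\xi_1)\le C\gamma$.

On the other hand, add the inequalities \eqref{max} for $(\xi_0,\xi_1)$ and $(\xi_1,\xi_0)$. With $t=|v\cdot e|\in[1,2D/\eps]$ we get
\[
Z(\xi_0)+Z(\xi_1)\ge2\omega(v)-\omega(v+e)-\omega(v-e)=\frac{2\eps}{t(t+1)(t+2)}\ge\frac{\eps^4}{24D^3}.
\]
Since $\gamma\le4\eps^4/(C_1D^3)$, this is a contradiction for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Claim (a) is contained in Lemma \ref{barrier}.

For (b) we may assume that $J$ is invariant under $\rho\mapsto1/\rho$. We take $z_0=(a,b)$ with $a\ge b$ and treat the turns of both players. Put $\alpha=\alpha(a/b)$ and $r_0=r(z_0)\le0$. The function $\ell=\varphi/\Phi=(\log\Phi)'$ is $1$-Lipschitz, and $\max\{|y|,1/2\}\le\ell(y)\le|y|+1$ for $y\le0$. Define
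\[
\lambda=-\ell(r_0)\,\partial_ar(z_0),\qquad\beta=g(\lambda).
\]
We have $r_0\nabla r(z_0)=(\alpha,-g(\alpha))$, and $-\partial_ar(z_0)$ is of order $N^{-1/2}$. Therefore
\[
\max\{\alpha,cN^{-1/2}\}\le\lambda\le\alpha+CN^{-1/2}\le\alpha_1
\]
for large $N$, with $\alpha_1<\bar\alpha$ depending only on $J$. The function $g(\alpha)/\alpha$, equal to 1 at $\alpha=0$, is Lipschitz on $[0,\alpha_1]$. Hence
\[
\ell(r_0)\,\partial_br(z_0)=\lambda g(\alpha)/\alpha=\beta+O(\lambda N^{-1/2}).
\]

Let $R=N^{1/4}/2$. For $|z|\le2R$, claim (a) for a slightly larger $J$ gives
\begin{align*}
\log V(z_0+z)&=\log\Phi\big(r_0+\nabla r(z_0)\cdot z+O(N^{-1/2}\log N)\big)\\
&=\log\Phi(r_0)-\lambda z_1+\beta z_2+O(\lambda\log N),
\end{align*}
because the second-order term is $O(N^{-1/2})=O(\lambda)$. Thus $V(z_0+z)=\Phi(r_0)f(z)$ on this box, where $f=e_\lambda e^{\lambda\psi}$ and $|\psi|\le D=C\log N$. Put $\psi=0$ outside the box.

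Jumps out of the box are harmless. Let $|z|\le R$, and let $\xi=(s,s')$ have non-negative integer coordinates. Lemma \ref{comp}(a), monotonicity in $b$, and $e_\alpha(z_0)=e^{-r_0^2/2}\le C\sqrt N\,\Phi(r_0)$ give
\begin{equation}\label{tail}
V(z_0+z-\xi)/\Phi(r_0)\le N^Cf(z)e^{\lambda s}.
\end{equation}
The same bound holds for $f(z-\xi)$, and the two quantities agree when $|\xi|\le R$. Since $\lambda\le\alpha_1<\theta_c$, equation \eqref{dpe} yields $|ABf(z)-f(z)|\le N^Ce^{-cR}f(z)$. This implies \eqref{approx} for large $N$.

Lemma \ref{reg} now applies with $\eps=N^{-1/20}$. Fix $\eta>0$ with $\theta_1=\alpha_1+\eta<\theta_c$. Using the lemma for $|\xi|\le R$ and \eqref{tail} for $|\xi|>R$, we obtain
\begin{equation}\label{ratio}
\Big|\frac{V(a-s,b-s')}{V(a,b)}-e^{\lambda s-\beta s'}\Big|\le C\eps\lambda\,e^{\lambda s+\eta(s+s')}\qquad(s,s'\ge0).
\end{equation}
Taking expectations in $s'$ and minimizing over $\M$ gives
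\[
\frac1\lambda\Big(\frac{W(a-s,b)}{m(\beta)V(a,b)}-1\Big)=U_\lambda(s)+O(\eps e^{\theta_1s}).
\]
For the other player put $s=0$ in \eqref{ratio}. Since $\lambda\le\beta$,
\[
\frac1\beta\Big(1-\frac{1-W(b-s',a)}{V(a,b)}\Big)=U_{-\beta}(s')+O(\eps e^{\theta_1s'}).
\]
Finally $\lambda=\theta(a/b)+O(N^{-1/2})$ and $-\beta=\theta(b/a)+O(N^{-1/2})$. This proves (b).

For (c), note that an increasing affine change of the reward does not affect which actions are optimal. At the given state, the value of an action is a supremum of expected rewards over the continuations of the turn, and $\EE e^{\theta_1S}$ is bounded over these continuations. Let $a/b\to\rho$ and $N\to\infty$. By (b) and the continuity of $\theta$ at $\rho$, the value of each action for the reward $c_1W(a-S,b)+c_2$ converges to its value for $U_{\theta(\rho)}(S)$. There are finitely many actions, so those that are not $\theta(\rho)$-optimal are eventually not optimal.

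For (d), apply (c) with $\rho=1$ to the finitely many states with turn score below $\tau_0$. By Lemma \ref{sol}(a), no other state is then reached.
\end{proof}

\section{Games with several players}\label{sec:multi}

For $d\ge3$ the game need not have a value. A profile of strategies, possibly randomized and history dependent, is a \emph{subgame perfect equilibrium} if no player can gain by deviating after any history. We assume:
\begin{itemize}
\item[(U)] There is only one $0$-optimal law, denoted $\nu^*$.
\end{itemize}

\begin{thm}\label{multi}
Assume {\rm(A)} and {\rm(U)}. For all $d\ge2$ and $K\ge2$ there is $N_0$ such that every subgame perfect equilibrium of the $d$-player game has the following property. Suppose that a player begins a turn at distance $N\ge N_0$, that all distances are at most $KN$, and that the least distance of an opponent is within $K\sqrt N$ of $N$. Then she uses only $0$-optimal actions in that turn.
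\end{thm}

\begin{proof}
One point will turn out to be worth order $N^{-1/2}$ in winning probability. We construct amounts $f_i$ that the players can guarantee against any behaviour of the others, and whose sum is at least $1-o(N^{-1/2})$. They determine all equilibrium payoffs with an error smaller than the worth of one point.

Put $n=\lceil\log^2N\rceil$, $q=n^{-4}$ and $\eta=2qn$. Call a quantity \emph{negligible} if it is $O(N^{-k})$ for every $k$, uniformly in the positions considered. For $(a,b)\in Q$ with $\max(a,b)\ge n/2$, the non-negative differences
\begin{equation}\label{defect}
V(a,b)-\sum_s\nu^*(s)W(a-s,b),\qquad\sum_s\nu^*(s)V(a,b-s)-W(a,b)
\end{equation}
are negligible. Indeed, in a cone around the diagonal they vanish, by Theorem \ref{main}(d) and (U). Outside it, Lemma \ref{comp}(a) shows that $V(a,b)$ or $1-W(a,b)$ is at most $Ce^{-cn}$, and both differences are at most $V(a,b)-W(a,b)$.

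\emph{Step 1: the end of the game.} Suppose that player $i$ begins a turn at distance $a\in[n/2,n]$, with opponents at distances $b_j$. Define
\[
\Gamma(b)=(1-\eta)V(a,b)+\eta V(a,b-n^2),\qquad\Gamma_1(b)=V(a,b-n^7)\le\Gamma(b),
\]
and, with indices running over the opponents,
\[
H=\prod_j\Gamma_1(b_j)+\sum_j\big(\Gamma(b_j)-\Gamma_1(b_j)\big)\prod_{k\ne j}\Gamma_1(b_k).
\]
Then $0\le H\le\prod_j\Gamma(b_j)$. As a function of a single $b_j$,
\begin{equation}\label{mix}
H=u\,\Gamma(b_j)+u_1\Gamma_1(b_j),\qquad u=\prod_{k\ne j}\Gamma_1(b_k),\quad u_1\ge0,\quad u+u_1\le1 .
\end{equation}
We claim that $i$ can guarantee $H$, up to a negligible error.

If two opponents have $b_j\le n^7$, then $H=0$. If all have $b_j>n^2$, she stops after the first roll of every turn. She then finishes within $Cn$ turns, outside a negligible event. An opponent covers a distance $b$ in $t$ turns with probability at most $C^te^{-cb}$, so she loses with negligible probability.

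In the remaining case one opponent has $b_j\le n^2$ and the others have $b_k>n^7$. In each turn she stops after the first roll with probability $q$, and otherwise plays optimally for the two-player game against $j$. Let $(a,b)$ denote the current distances of $i$ and $j$. Her two-player value multiplied by $(1-2q)^{a^+}$ is a submartingale. This is clear in the turns of $j$. In her own turn, write $V,W$ for the values at $(a,b)$. An optimal law has $\sum_{s\ge1}\nu(s)W(a-s,b)\ge V-W$, so the expected new value of the process is at least
\[
(1-2q)^a\big[(1-q)\big(V+2q(V-W)\big)+qW\big]\ge(1-2q)^aV .
\]
She therefore beats $j$ with probability at least $(1-\eta)V(a,b_j)=\Gamma(b_j)\ge H$. In each turn she advances with probability at least $cq$. So, outside a negligible event, this race ends within $n^6$ rounds, and no other opponent finishes in that time. The claim follows.

\emph{Step 2: guaranteed payoffs.} Consider the \emph{reference process} in which all players use $\nu^*$ for ever, distances being allowed to become negative. Let $T_i$ be the beginning of the first turn of $i$ at which her distance is at most $n$. Since $\nu^*$ has bounded support, that distance is at least $n/2$. Let $H_i$ be the value of $H$ at time $T_i$. For a position $z$, consisting of the distances and the player to move, put $f_i(z)=\EE_zH_i$. It vanishes if an opponent has finished.

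In the real game, let $i$ use $\nu^*$ until $T_i$ and then follow Step 1. The time $T_i$ and her distance at that time depend only on her own dice. By \eqref{mix}, as a function of the distance of an opponent $j$, the quantity $f_i$ is a mixture, of total weight at most one, of translates of the functions $V(a,\cdot)$ with $n/2\le a\le n$. By \eqref{defect}, whatever $j$ does in one turn lowers the expectation of $f_i$ by at most a negligible amount. If the distance of $i$ is in $[N/2,KN]$, the expected number of turns before $T_i$ is $O(N)$. So she guarantees $f_i(z)$, up to a negligible error.

\emph{Step 3: the sum of the guarantees.} We show that
\begin{equation}\label{sum}
\sum_if_i(z)\ge1-o(N^{-1/2})\qquad\text{if all distances are in }[N/2,KN].
\end{equation}
By Lemma \ref{sol}, the law $\nu^*$ has bounded support and span one. Let $\sigma^2$ be its variance, and $\Sigma_t$ a sum of $t$ independent variables with this law. The local limit theorem \cite[Chapter VII]{Petrov} states that, uniformly in $x\in\Z$,
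\begin{equation}\label{llt}
\PP(\Sigma_t=x)=\frac1{\sigma\sqrt t}\,\varphi\Big(\frac{x-\mu t}{\sigma\sqrt t}\Big)+o(t^{-1/2}).
\end{equation}

In the reference process at least $cN$ rounds precede $T_i$. Given the dice of $i$, the distances of her opponents at $T_i$ are independent, and each takes any given value with probability $O(N^{-1/2})$. This has two consequences. First, the event that for some $i$ two opponents have distances in $[0,3n^7]$ at $T_i$ has probability $O(n^{14}/N)$. Second, $V(a,b)-\Gamma(b)$ is at most $\eta$, and it is negligible unless $1\le b\le2n^2$. So replacing $\Gamma$ by $V(a,\cdot)$ at the times $T_i$ costs $O(\eta n^2N^{-1/2})$ in expectation. Both errors are $o(N^{-1/2})$.

Let $T=T_{i^*}$ be the least of the times $T_i$, and let $j^*$ be an opponent of $i^*$ with least distance at $T$. At that time all distances are at least $n/2$. Condition on the past at $T$. By the first consequence, we may suppose that all remaining players are at distances above $3n^7$. Let $x$ be the two-player value of $i^*$ against $j^*$ at time $T$. By \eqref{mix}, up to the errors just described, $H_{i^*}\ge x$. If the distance of $j^*$ exceeds $2n$, then $1-x$ is negligible.

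Otherwise, outside a negligible event, $T_{j^*}$ comes within $n^2$ rounds, and the remaining players are then still at distances above $2n^7$. So, up to the same errors, $H_{j^*}$ is at least the two-player value of $j^*$ against $i^*$ at time $T_{j^*}$. Between $T$ and $T_{j^*}$ the distance of $j^*$ is at least $n/2$. By \eqref{defect}, this value is a martingale up to negligible terms, and it starts from $1-x$. Adding the contributions of $i^*$ and $j^*$ proves \eqref{sum}.

\emph{Step 4: the worth of a point.} Let $i$ be the player in the statement, and let $z_s$ be the position after her turn if she scores $s$. Put $\bar f(s)=1-\sum_{j\ne i}f_j(z_s)$. We claim that $0\le\bar f(s+1)-\bar f(s)\le CN^{-1/2}$ for all $s$, and that for each fixed $s$
\begin{equation}\label{slope}
\bar f(s+1)-\bar f(s)=\Lambda+o(N^{-1/2}),
\end{equation}
where $\Lambda\ge cN^{-1/2}$ does not depend on $s$.

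Fix $j\ne i$, and condition on all dice of the reference process except those of $i$. This determines the number $t\ge cN$ of turns of $i$ before $T_j$. By \eqref{mix}, $H_j=\chi(N-s-\Sigma_t)$ with $\chi=u\Gamma+u_1\Gamma_1$. The increments $w_y=\chi(y)-\chi(y-1)$ are non-negative and sum to $u+u_1$, and their sum outside $[0,2n^7]$ is negligible. The conditional contribution of $j$ to $\bar f(s+1)-\bar f(s)$ is $\sum_yw_y\PP(\Sigma_t=N-s-y)$. By \eqref{llt} this is $O(N^{-1/2})$ for all $s$, and for fixed $s$ it equals
\[
\frac{u+u_1}{\sigma\sqrt t}\,\varphi\Big(\frac{N-\mu t}{\sigma\sqrt t}\Big)+o(N^{-1/2}).
\]
Let $\Lambda$ be the expectation of the main term, summed over $j$.

For the lower bound take for $j$ an opponent with the least distance $b_j$. By the central limit theorem, $b_j-2\sqrt N\le\mu t\le b_j-\sqrt N$ with probability at least $c$. Given the dice of $j$, on this event each player other than $i$ and $j$ is at distance at least $\sqrt N/2$ at $T_j$ with probability at least $1/3$, independently. When all this happens, $u\ge1/2$ and $|N-\mu t|\le(K+2)\sqrt N$. Hence $\Lambda\ge cN^{-1/2}$.

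\emph{Step 5: equilibria.} In a subgame perfect equilibrium each player obtains, after every history, at least what she can guarantee, and the payoffs sum to one. Let $\Pi$ be the continuation payoff of $i$ after any history that ends the present turn with score $s$. By Step 2, $\Pi\le\bar f(s)+o(N^{-1/2})$. By Step 2 and \eqref{sum}, $\Pi\ge\bar f(s)-o(N^{-1/2})$ when $s\le N/2$, and $\Pi\ge0$ always.

By Step 4, the normalized payoff $(\Pi-\bar f(0))/\Lambda$ is at most $C(1+s)$ in absolute value, and it tends to $s$ for each fixed $s$. Both statements are uniform over positions, histories and equilibria. Within the turn, $i$ maximizes the expectation of $\Pi$. The argument for Theorem \ref{main}(c) and (d) now shows that, for large $N$, she uses only $0$-optimal actions.
\end{proof}

\begin{remark}
Let all players start at distance $N$, and fix $\eps>0$. By Kolmogorov's inequality, in the reference process their distances stay within $K\sqrt{\eps N}$ of each other until one of them finishes, with probability at least $1-C/(\eps K^2)-o(1)$. Apply Theorem \ref{multi}, and let $N\to\infty$ and then $K\to\infty$. In every subgame perfect equilibrium, with probability tending to one, everybody plays the solitaire strategy until somebody has banked $(1-\eps)N$ points.
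\end{remark}

\section{Two examples}\label{examples}

\subsection{Ten Thousand}
Theorem \ref{main} applies as it stands. We check (U) from the table of values in \cite{CM}. Let $V_{\mathbf r}(\tau,h)$ be the solitaire value of rolling $h$ dice with turn score $\tau$. The difference $V_{\mathbf r}(\tau,h)-\tau$ is strictly decreasing in $\tau$, as shown in the appendix. The following values are entries of that table, or result from it by one step of the solitaire DPE.
\begin{center}
\begin{tabular}{c|ccccc}
$h$&5&4&3&2&1\\\hline
$\tau$&56&19&7&4&4\\
$V_{\mathbf r}(\tau-1,h)$&55.066&18.073&6.266&3.173&unreachable\\
$V_{\mathbf r}(\tau,h)$&55.989&18.913&6.982&3.710&3.378
\end{tabular}
\end{center}
So stopping and rolling never tie. A choice between options arises only when they leave at most four dice. The reachable values $V_{\mathbf r}(\tau,h)>\tau$ with $h\le4$ are pairwise distinct and are not integers, the closest case being $V_{\mathbf r}(6,4)=8.001$. Among the options followed by stopping, only the one with the largest score can be optimal. Hence the optimal action is unique at every reachable state, and (U) holds.

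Thus, in the positions covered by Theorem \ref{main}(d) and Theorem \ref{multi}, the strategy computed in \cite{CM} is exactly the one played in the competitive game.

\subsection{Pig}
Here $\theta_c$ solves $\sum_{j=2}^6e^{j\theta}=6$. It is the growth rate of the exponential solutions of the solitaire DPE pointed out in \cite{CM}. One more roll from turn score $\tau$ changes the expected reward by
\[
\frac{e^{\theta\tau}}6\Big(\sum_{j=2}^6U_\theta(j)-U_{-\theta}(\tau)\Big).
\]
This changes sign only once, at
\[
t(\theta)=-\frac1\theta\log\Big(6-\sum_{j=2}^6e^{j\theta}\Big)=20+245\,\theta+O(\theta^2).
\]
So rolling is the only $\theta$-optimal action for $\tau<t(\theta)$, and stopping is the only one for $\tau>t(\theta)$.

Let $\rho$ be non-exceptional. By Theorem \ref{main}(c), far from the target and for $a/b$ near $\rho$, optimal two-player Pig rolls while $\tau<t(\theta(\rho))$ and stops as soon as $\tau>t(\theta(\rho))$. For a fixed ratio slightly above 1 this is the rule ``hold at 21'', and for a fixed ratio slightly below 1 it is ``hold at 20''. These two rules tie in the solitaire game, so (U) fails for Pig.

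\section{Conclusions}\label{final}

Far from the target and away from finitely many ratios, the decisions of the two-player game are governed by a one-parameter family of solitaire games. The opponent enters only through the ratio of the distances. Under (U), the solitaire strategy itself is forced in close races with any number of players.

Some questions remain open. We have not estimated $N_0$, so we make no claim about the customary targets. When two actions tie in the limiting solitaire game, Theorem \ref{main} does not choose between them. Theorem \ref{multi} does not cover Pig with three or more players, and condition (A) excludes the coin game Piglet of \cite{NP}.

\section*{Appendix: Analysis of the solitaire games}

Suppose that the player holds a turn score $\tau$ and a hand $h$. A \emph{plan} is a continuation that begins with a roll. Let $Y$ be the additional score it banks, with $Y=0$ after a bust. Every hand can be reached through lower outcomes, so $\EE e^{\theta Y}$ is bounded over all plans whenever $M(\theta)<\infty$.

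Since $U_\theta(\tau+Y)=U_\theta(\tau)+e^{\theta\tau}U_\theta(Y)$, the advantage of rolling over stopping is $e^{\theta\tau}\Delta_\theta(\tau,h)$, where
\[
\Delta_\theta(\tau,h)=\sup_{\text{plans}}\big\{\EE U_\theta(Y)-\PP(Y=0)\,U_{-\theta}(\tau)\big\}.
\]
As $\PP(Y=0)\ge p$, this is strictly decreasing in $\tau$. For $\theta>0$ its limit as $\tau\to\infty$ is $(u_\theta(h)-1)/\theta$, where $u_\theta(h)=\sup_{\text{plans}}\EE[e^{\theta Y};Y>0]$.

\begin{proof}[Proof of Lemma \ref{sol}]
(a) The function $U_\theta$ increases with $\theta$. So for $\theta\le\theta_0\le\theta_c/2$ we have $\Delta_\theta(\tau,h)\le C-pU_{-\theta_0}(\tau)$. The right side tends to $C-p/\theta_0$, which is negative for small $\theta_0$.

(b) The map $(\theta,\nu)\mapsto\EE_\nu U_\theta(S)$ is continuous on the compact set $\Theta\times\M$. It therefore suffices to show that every $\theta$-optimal law charges two consecutive integers.

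There is a hand $h$ with $\Delta_\theta(\tau,h)<0$ for large $\tau$. For $\theta\le0$ this follows from (a). For $\theta>0$ we would otherwise have $u_\theta\ge1$ for all hands. Choose $\eta>0$ with $\theta+2\eta<\theta_c$, and concatenate $k$ plans with $\EE[e^{\theta Y};Y>0]\ge e^{-\eta}$. Each adds at least one point, so $M(\theta+2\eta)\ge e^{\eta k}$ for all $k$, which is impossible.

Follow a $\theta$-optimal strategy along the sequence of lower outcomes. This sequence visits every hand periodically, so the strategy stops at some $(\tau,h')$, and $\Delta_\theta(\tau,h')\le0$. If the last outcome is replaced by the upper one, the strategy arrives at $(\tau+1,h')$. There $\Delta_\theta<0$, so it stops. Its law thus charges $\tau$ and $\tau+1$.

(c) For a positive function $v$ on the hands, let
\[
\mathcal T_\theta v(h)=\EE\Big[\max_{(s,h')}e^{\theta s}v(h');\ \text{no bust}\Big],
\]
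where the maximum is over the options of one roll of $h$. With $v=\max(1,u_{\theta_c})$ we have $\mathcal T_{\theta_c}v=u_{\theta_c}\le v$.

Suppose that $u_{\theta_c}<1$ at some hand. A strict inequality $\mathcal T_{\theta_c}^kv<v$ at $h^+$ gives $\mathcal T_{\theta_c}^{k+1}v<v$ at $h$. By (A), for some $k$ the inequality is strict at all hands. By continuity $\mathcal T_\theta^kv\le(1-c)v$ for some $\theta>\theta_c$. Then $M(\theta)\le1+\sum_{j\ge1}\mathcal T_\theta^jv(h_0)<\infty$, a contradiction.

So $u_{\theta_c}\ge1$, and $\Delta_{\theta_c}(\tau,h)>0$ for all $(\tau,h)$. By monotone convergence, for each $(\tau,h)$ we have $\Delta_\theta(\tau,h)>0$ when $\theta$ is close to $\theta_c$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{rate}]
By Lemma \ref{sol}(a), $m$ is the minimum of finitely many polynomials in $e^{-\beta}$. So $[0,\infty)$ splits into finitely many intervals, on each of which $m$ is the Laplace transform of a single non-degenerate law. On each of them $-\log m$ has first derivative in $(0,\mu]$ and negative second derivative. Its inverse function $k$ is thus piecewise smooth, with $k'\ge1/\mu$ and $k''>0$ on each piece. Wherever $g$ is finite, $g=k\circ\log M$. The function $\log M$ is convex and continuous on $[0,\theta_c)$, with slope at least $\mu$.

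(a) The first assertions follow from this description and from Jensen's inequality, which gives $M(\alpha)>e^{\alpha\mu}$ for $\alpha>0$ and $m(\beta)\ge e^{-\beta\mu}$. If $g(\alpha)\to\infty$ as $\alpha\uparrow\bar\alpha$, the assertion on maximizers is clear.

Otherwise $\bar\alpha=\theta_c$, and by monotone convergence $M(\theta_c)<\infty$ and $g$ is continuous on $[0,\theta_c]$. Suppose that an $\alpha$-optimal law $\nu$ has no positive score below $l$. Then the right derivative of $\log M$ at $\alpha$ is at least
\[
\EE_\nu[Se^{\alpha S}]/M(\alpha)\ge l\,(1-1/M(\alpha)).
\]
By Lemma \ref{sol}(c), the slope of $g$ tends to infinity at $\theta_c$, and the assertion follows again.

(b) The interval $[0,\bar\alpha)$ is cut by finitely many points into pieces, and $g$ is strongly convex on every compact interval contained in one piece, endpoints included. Two maximizers for the same $\rho$ must therefore have a cutting point strictly between them. If $\rho<\rho'$, every maximizer for $\rho$ is at most every maximizer for $\rho'$. Hence different elements of $\mathcal E$ use different cutting points, and $\mathcal E$ is finite. By (a), the only maximizer for $\rho=1$ is $0$.

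Outside $\mathcal E$ the maximizer is continuous, and the formulas for $I'$ follow. If $\alpha=\alpha(\rho)$ and $\alpha'=\alpha(\rho')$ lie in one piece, strong convexity gives $(\alpha'-\alpha)(\rho'-\rho)\ge c(\alpha'-\alpha)^2$. Together with continuity and monotonicity, this gives the local Lipschitz property.

(c) By Lemma \ref{sol}(a), on a small interval $[0,\delta]$ each of $M$ and $m$ is the transform of a single law of bounded support. Comparing Taylor expansions, these laws are $0$-optimal, with variances $\sigma_+^2$ and $\sigma_-^2$ respectively. So $\beta=g(\alpha)$ solves the analytic equation
\[
\mu\alpha+\tfrac12\sigma_+^2\alpha^2+\cdots=\mu\beta-\tfrac12\sigma_-^2\beta^2+\cdots,
\]
which gives the expansion of $g$. For $\rho$ near $1$ the maximizer is near $0$ and solves $g'(\alpha)=\rho$. This gives the statement on $I$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BKSV} N. Berger, N. Kapur, L. J. Schulman and V. V. Vazirani, Solvency games, \emph{Proceedings of FSTTCS} (2008).
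\bibitem{BN} M. Busche and T. W. Neller, Optimal play of the Farkle dice game, \emph{Advances in Computer Games}, Springer (2017).
\bibitem{CM09} F. Crocce and E. Mordecki, Optimal minimax strategy in a dice game, arXiv:0912.5518.
\bibitem{CM} F. Crocce and E. Mordecki, A finite exact algorithm to solve a dice game, arXiv:1405.7488.
\bibitem{CM18} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707.
\bibitem{FV} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer (1997).
\bibitem{GLMOW} Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell, On periodic and aperiodic optimal strategies in solvency games, arXiv:2609.19438.
\bibitem{HR} J. Haigh and M. Roters, Optimal strategy in a dice game, \emph{J. Appl. Probab.} 37 (2000), 1110--1116.
\bibitem{Hopf} E. Hopf, Generalized solutions of non-linear equations of first order, \emph{J. Math. Mech.} 14 (1965), 951--973.
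\bibitem{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, \emph{J. Differential Equations} 83 (1990), 26--78.
\bibitem{Louchard} G. Louchard, Recent studies on the dice race problem and its connections, \emph{Math. Appl. (Warsaw)} 44 (2016), 63--86.
\bibitem{LR} R. Lugannani and S. Rice, Saddle point approximation for the distribution of the sum of independent random variables, \emph{Adv. Appl. Probab.} 12 (1980), 475--490.
\bibitem{LP} H. Luiro and M. Parviainen, Regularity for nonlinear stochastic games, arXiv:1509.07263.
\bibitem{NP} T. W. Neller and C. Presser, Optimal play of the dice game Pig, \emph{The UMAP Journal} 25 (2004), 25--47.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer (1975).
\bibitem{Roters} M. Roters, Optimal stopping in a dice game, \emph{J. Appl. Probab.} 35 (1998), 229--235.
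\end{thebibliography}

\end{document}
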